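# When do convolutional ResNets preserve low-frequency distances? Sharp bounds at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-aware uncertainty estimation needs feature maps that keep different inputs apart. Smith et al. (2021) argued that spectrally normalised convolutional ResNets do this for low frequencies, provided that feature differences are low-frequency dominant at every layer. We show that this statement fails even for one block. We then determine the optimal low-frequency lower Lipschitz constant at every depth, under a hypothesis on the inputs alone. A scalar recursion decides whether the constant is positive, and ReLU networks with $1\times1$ kernels come arbitrarily close to it. This also gives the weakest filter between blocks that keeps the constant positive at all depths. Finally, we remove both domination and the Lipschitz constraint for typical weights. With $C$ channels and Gaussian weights, a given low-frequency distance ever shrinks by a factor $c$ with probability at most $c^{C-2}$. For almost all weights, a lower Lipschitz bound holds uniformly on a given compact polyhedral set of dimension below $C/2$.

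## 1 Introduction

Single-pass methods for uncertainty estimation [7] apply a distance-sensitive classifier to learned features. They fail when distant inputs receive nearly equal features, which is known as *feature collapse*. A residual block $f(x)=x+g(x)$ with $\operatorname{Lip}(g)\le L<1$ shrinks distances by at most a factor $1-L$ [1]. This guarantee is lost once the network reduces dimension.

Smith et al. [12] therefore proposed to track the frequencies that survive downsampling. Let $H$ be the corresponding low-pass filter. Their main result [12, Theorem 2] asserts that

$$\|H(f(x)-f(y))\|\ge c\,\|H(x-y)\| \tag{1}$$

for some $c>0$, whenever $g$ is a contractive convolutional branch and the differences entering its ReLUs are low-frequency dominant. Their argument gives $c=1-L$. We know of no later strengthening.

They point out three limitations. Domination has to be assumed at every hidden layer. Enforcing it by deleting high frequencies is very restrictive. And the Lipschitz bounds used in practice exceed one. We address each of these.

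1. We give a counter-example to (1). For a branch with one ReLU, norm bound $L$ and downsampling factor $D$, the correct constant under domination is $\max\{0,1-L(D+1)/2\}$.
2. We find the optimal constant for a whole network, assuming nothing about its hidden features (Theorems 1 and 2). This is our main result.
3. We show that multiplying high frequencies by $\gamma$ after each block gives a guarantee at all depths if and only if $\gamma\le(1-L)/(1+L)$.
4. We prove (1) for random and for generic networks of any depth, with neither domination nor a Lipschitz constraint (Theorems 3 and 4).

## 2 Theoretical Analysis

The main text gives the statements and the ideas behind them. Full proofs are in Appendix B.

### 2.1 Why domination is not enough

A feature map has finitely many channels on a periodic grid $\mathbb Z_N^2$. Its squared norm, or *energy*, is summed over channels and averaged over pixels. Fix an integer cutoff $u\ge0$, and consider grids with $N>2u$. The *low band* consists of the frequencies with $|\xi_1|,|\xi_2|\le u$, and $H$ is the orthogonal projection onto it in each channel.

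Following [12], a feature map is *dominant* if no translate of the low band carries more energy than the low band itself.

Take $N=2(2u+1)$, which corresponds to downsampling by two. Let $g=-0.9\operatorname{ReLU}$ and $y=0$. Let $x$ be the single-channel image that repeats the first tile below. Then $f(x)$ repeats the second:

$$\begin{pmatrix}1&1\\1&-0.3\end{pmatrix}\longmapsto\begin{pmatrix}0.1&0.1\\0.1&-0.3\end{pmatrix}.$$

The image $x$ has mean $0.675$. Its other three non-zero Fourier coefficients have modulus $0.325$, and each translate of the low band contains exactly one of the four. So $x-y$ is strictly dominant, whether we measure energy or amplitude. But the second tile has mean zero, so $H(f(x)-f(y))=0$.

Thus (1) fails for every $c>0$. The error lies in [12, Lemma 2], according to which a ReLU contracts the low band of a dominant difference. Here it raises the mean from $0.675$ to $0.75$. A correct bound must account for the energy that a ReLU moves between bands.

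### 2.2 Residual networks and the exchange of energy between bands

Call a linear map *band-preserving* if it commutes with $H$. Examples are multi-channel circular convolutions, channel scalings and zero-padding of channels. Another is ideal downsampling to a grid of size $N'>2u$, which keeps the Fourier coefficients with $|\xi_1|,|\xi_2|<N'/2$.

A *block of type* $(L,k,\gamma)$ is a map $f(x)=T(Sx+g(x))$ with the following properties.

- The branch is $g=A_k\circ\operatorname{ReLU}\circ\cdots\circ A_1\circ\operatorname{ReLU}\circ A_0$, with $k\ge1$. The $A_j$ are affine, with band-preserving linear parts whose operator norms have product at most $L$. We also allow $k=\infty$, meaning that $g$ is any $L$-Lipschitz map.
- The linear maps $S$ and $T$ are band-preserving and do not decrease the norm of any low-band signal. On the high band, their norms are at most $1$ and $\gamma$ respectively.

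The shortcut $S$ may downsample and pad channels. An ordinary block has $T=I$ and $\gamma=1$. Up to a scalar factor, a channel rescaling between blocks is covered by taking $\gamma$ to be its condition number. Low-pass filtering after each block, as tested in [12], has $\gamma=0$.

We summarise a signal by its *profile*

$$p(v)=(\|Hv\|,\|v-Hv\|)\in\mathbb R_+^2.$$

Write $e_\phi=(\cos\phi,\sin\phi)$ and $P_\phi=e_\phi e_\phi^\top$. Angles range over $[0,\pi/2]$, and inequalities between vectors are coordinatewise. On profiles, a ReLU is bounded by a projection of the plane.

**Lemma 1.** *For all $x,y$ there is an angle $\phi$ with $p(\operatorname{ReLU}(x)-\operatorname{ReLU}(y))\le P_\phi\,p(x-y)$.*

So a ReLU can turn the profile only by shortening it. To iterate this, define

$$\lambda_k(z,\phi)=|z|\cos^k\frac{\phi-\arg z}{k},\qquad m_k(s)=\cos^{k+1}\frac{s}{k+1},$$

with $\lambda_\infty(z,\phi)=|z|$ and $m_\infty=1$.

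**Lemma 2.** *Let $g$ be the branch of a block of type $(L,k,\gamma)$. For all $x,y$ there is an angle $\phi$ with $p(g(x)-g(y))\le L\,\lambda_k(p(x-y),\phi)\,e_\phi$.*

The most harmful branch should subtract from the low band and add to the high band. This suggests a problem in the plane. Given types $(L_i,k_i,\gamma_i)$ for $1\le i\le n$, and $z=(a,b)\in\mathbb R_+^2$, put

$$\Psi_i(z,\phi)=\Big(\big(a-L_i\lambda_{k_i}(z,\phi)\cos\phi\big)_+,\ \ \gamma_i\big(b+L_i\lambda_{k_i}(z,\phi)\sin\phi\big)\Big).$$

Start from $z_0=(1,\tan\theta)$, let $z_i=\Psi_i(z_{i-1},\phi_i)$, and define

$$\kappa=\min_{\phi_1,\dots,\phi_n}\ (\text{first coordinate of }z_n). \tag{2}$$

This number involves one angle per block. It does not depend on the image size, the width or the kernel size.

**Theorem 1.** *Let $F=f_n\circ\cdots\circ f_1$, where $f_i$ has type $(L_i,k_i,\gamma_i)$ and $0<L_i<1$. Let $0\le\theta<\pi/2$.*

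*(a) If $\|H(x-y)\|\ge\cos\theta\,\|x-y\|$, then*

$$\|H(F(x)-F(y))\|\ge\kappa\,\|H(x-y)\|.$$

*(b) If all $\gamma_i>0$, no larger constant is valid for all networks of these types.*

*(c) Set $\theta_0=\theta$. For $i=1,\dots,n$, put*

$$c_i=1-L_i\frac{m_{k_i}(\theta_{i-1})}{\cos\theta_{i-1}},$$

*and stop if $c_i\le0$. Otherwise the equation*

$$\sin(\psi-\theta_{i-1})=L_i\,m_{k_i}\big(\psi+\theta_{i-1}-\tfrac\pi2\big) \tag{3}$$

*has a unique root $\psi\in(\theta_{i-1},\pi/2)$, and we set $\theta_i=\arctan(\gamma_i\tan\psi)$. If the recursion stops, then $\kappa=0$. If it does not, then $\kappa\ge c_1\cdots c_n>0$, with equality when $n=1$.*

For one block and $\theta=0$, we recover the constant $1-L$ of [12]. Under their actual hypothesis, the answer depends on the downsampling factor.

**Corollary 1.** *Let $N=D(2u+1)$ with $D\ge2$ an integer, and let $0<L<1$. Over blocks of type $(L,1,1)$ and dominant differences $x-y$, the best constant in (1) is*

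$$\max\Big\{0,\ 1-\frac{L(D+1)}2\Big\}.$$

For ordinary deep networks, there is a finite budget that the blocks must share.

**Corollary 2.** *Suppose that all $\gamma_i=1$.*

*(a) If $\sum_i\arcsin L_i<\pi/2-\theta$, then $\kappa>0$. The converse holds when all $k_i=\infty$.*

*(b) If $\sum_iL_i\ge 2/(1+\tan\theta)$, then $\kappa=0$.*

*(c) If all $k_i=1$ and $\sum_i 2L_i\big/\big(1+\sqrt{1-L_i^2}\big)<2/(1+\tan\theta)$, then $\kappa>0$.*

The sums in (b) and (c) differ by $O(\sum_iL_i^3)$. By (b), spectral normalisation alone gives no worst-case guarantee once $\sum_iL_i\ge2$, even if $x-y$ has no high frequencies.

Smith et al. ask whether a guarantee can be enforced by something less restrictive than deleting the high band. Attenuating it with $T=H+\gamma(I-H)$ is enough, and we can say exactly how much attenuation is needed.

**Corollary 3.** *Suppose that every block has type $(L,k,\gamma)$. If $\gamma\le\frac{1-L}{1+L}$ and $\cos^2\theta\ge\frac{1+L}2$, then for every $n$,*

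$$\kappa\ge\Big(1-L\sqrt{2/(1+L)}\Big)^n>0.$$

*If $\gamma>\frac{1-L}{1+L}$, then $\kappa=0$ for all large $n$, even when $\theta=0$.*

## 3 Finding Worst-Case Examples

Problem (2) discards a great deal of structure. A real ReLU acts pixel by pixel, and a small kernel has little frequency selectivity. It is therefore not obvious that convolutional networks can be as bad as (2) allows. The next result shows that they can, and implies Theorem 1(b).

**Theorem 2.** *Fix $\theta$ and the types as in Theorem 1, with all $\gamma_i>0$, and let $\varepsilon>0$. There is an integer $M$ such that the following holds for every multiple $N$ of $M$ and every cutoff $u<N/4$. Some network $F$ of these types on the $N\times N$ grid, and some inputs with $\|H(x-y)\|=\cos\theta\,\|x-y\|>0$, satisfy*

$$\|H(F(x)-F(y))\|\le(\kappa+\varepsilon)\|H(x-y)\|.$$

*The network has $S_i=I$ and $T_i=H+\gamma_i(I-H)$. Its branches use only ReLUs and bias-free $1\times1$ convolutions, and its width does not depend on $N$ or $u$.*

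The construction has three ingredients.

1. We modulate a striped pattern by a wave at a corner of the low band. On such signals, $H$ simply averages the pattern, and a mask covering a fraction $\cos^2\phi$ of the stripes acts exactly as $P_\phi$.
2. We store all permutations of the stripes in separate channels. A $1\times1$ convolution can then change the pattern, or reverse the sign of the low band alone, without losing energy.
3. Further channels, on which $x$ and $y$ agree, make each ReLU apply the mask we want.

## 4 Relaxing the Assumptions

The experiments of [12] find little collapse on natural images, even with Lipschitz bounds well above one. Corollary 2 shows that no worst-case theorem for this class of networks can account for that. We therefore turn to typical weights.

In this section the maps $S_i,T_i$ are fixed as above, and the branches have *no norm constraint*. Write $F_i=f_i\circ\cdots\circ f_1$. Suppose that every branch has at least $C$ output channels.

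### 4.1 Random weights

Call a random branch $g$ *isotropic* if, for all $x,y$, the law of $g(x)-g(y)$ is invariant under orthogonal transformations of the channels. This holds if $g$ ends in a convolution with i.i.d. centred Gaussian entries, independent of its other layers. It still holds after spectral normalisation with any coefficient, since rotating the output channels preserves the operator norm.

**Theorem 3.** *Let the branches be independent and isotropic, and let $C\ge3$. For any $x,y$ with $Hx\ne Hy$, any $0<c<1$, and any finite or infinite depth,*

$$\mathbb P\Big(\|H(F_i(x)-F_i(y))\|\le c\,\|H(x-y)\|\ \text{ for some }i\Big)\le c^{\,C-2}.$$

*No smaller bound depending only on $c$ and $C$ is valid.*

For example, take $C=160$, the narrowest block of a WideResNet-28-10, and any $60{,}000$ inputs to the first block. By a union bound, with probability above $0.99$, every pair keeps at least $84\%$ of its low-frequency distance at every depth.

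### 4.2 Almost all weights

On a low-dimensional set of images, the bound holds for all pairs at once.

**Theorem 4.** *Let $X$ be a finite union of compact convex polytopes of dimension at most $d$ in input space, and let $C>2d$. Suppose that each of the $n$ branches is a ReLU network ending in a convolution, and fix all parameters except the kernels of these final convolutions. For Lebesgue-almost every choice of these kernels, there is $c>0$ such that*

$$\|H(F_n(x)-F_n(y))\|\ge c\,\|H(x-y)\|\qquad\text{for all }x,y\in X.$$

*The statement is false whenever $C\le2d$.*

In particular, the conclusion holds almost surely for a trained network after an arbitrarily small Gaussian perturbation of these kernels.

## 5 Conclusion and Limitations

We have determined the worst-case low-frequency guarantee that spectral normalisation gives a ResNet. It disappears once the Lipschitz bounds exhaust a finite budget, and a precise amount of attenuation restores it. For typical weights, width protects low-frequency distances without any budget.

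We assume periodic boundaries and ideal anti-aliasing. Optimality in Theorem 1 is over all networks of the given types, so a prescribed narrow architecture may admit a better constant. The bound in Corollary 3 decays exponentially with depth, as the usual bound $(1-L)^n$ does. Theorem 3 does not cover trained weights, and the constant in Theorem 4 is not explicit. We have not tested how attenuation affects accuracy.

## Appendix A. Background: spherical means and supermartingales

We use two classical facts [4].

**Spherical means.** Let $\zeta$ be uniform on the unit sphere of $\mathbb R^C$, and let $e$ be a unit vector. For $0<q\le C-2$, the function $|x|^{-q}$ is superharmonic, so

$$\mathbb E|e+r\zeta|^{-q}\le1\qquad(r\ge0). \tag{4}$$

Equality holds if $q=C-2$ and $r<1$.

**Ville's inequality.** A non-negative supermartingale with $Y_0=1$ satisfies $\mathbb P(\sup_iY_i\ge t)\le1/t$ for all $t>0$.

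## Appendix B. Deferred proofs

### B.1 Proofs for Section 2

We first record that, for $z\in\mathbb R_+^2$ and any angle $\psi$,

$$\max_\phi\ \lambda_k(z,\phi)\langle e_\phi,e_\psi\rangle=\lambda_{k+1}(z,\psi)=|z|\,m_k(\psi-\arg z). \tag{5}$$

For $k=\infty$, take $\phi=\psi$. For finite $k$, put $\alpha=\arg z$. Concavity of $\log\cos$ gives

$$\cos^k\frac{\phi-\alpha}k\,\cos(\psi-\phi)\le\cos^{k+1}\frac{\psi-\alpha}{k+1},$$

with equality at $\phi=(\alpha+k\psi)/(k+1)$. This proves (5).

Since $\lambda_1(z,\phi)=\langle z,e_\phi\rangle$, induction using (5) shows that **$\lambda_k$ is non-decreasing in each coordinate of $z$**. This is also clear for $k=\infty$. Taking $\phi=\psi$ in (5) gives $\lambda_k\le\lambda_{k+1}$, and hence

$$\tfrac12(1+\cos s)=m_1(s)\le m_k(s)\le1\qquad(|s|\le\pi/2). \tag{6}$$

**Proof of Lemma 1.** Let $v=x-y$ and $w=\operatorname{ReLU}(x)-\operatorname{ReLU}(y)$. We may assume $w\ne0$. Each entry of $w$ lies between zero and the corresponding entry of $v$. Applying Cauchy–Schwarz in each band,

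$$\|w\|^2\le\langle v,w\rangle\le\langle p(v),p(w)\rangle.$$

Write $p(w)=\|w\|e_\phi$. Then $\|w\|\le\langle p(v),e_\phi\rangle$, which is the claim. ∎

**Proof of Lemma 2.** For $k=\infty$, take $\phi$ to be the argument of $p(g(x)-g(y))$.

For finite $k$, let $z=p(x-y)$. Biases cancel in differences, and a band-preserving map $W$ satisfies $p(Wv)\le\|W\|p(v)$. We claim that after $j$ ReLUs, the difference has profile at most $\Lambda\lambda_j(z,\phi)e_\phi$ for some $\phi$. Here $\Lambda$ is the product of the norms of the linear maps applied so far.

The matrices $P_\phi$ have non-negative entries, so they preserve coordinatewise inequalities. The case $j=1$ therefore follows from Lemma 1. The inductive step follows from Lemma 1 and the bound

$$P_\psi\big(\lambda_j(z,\phi)e_\phi\big)\le\lambda_{j+1}(z,\psi)e_\psi,$$

which is (5). Applying $A_k$ completes the proof. ∎

**Proof of Theorem 1(a).** Define functions on $\mathbb R_+^2$ by

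$$V_n(a,b)=a,\qquad V_{i-1}(z)=\min_\phi V_i(\Psi_i(z,\phi)).$$

They are continuous, non-negative and positively homogeneous, and they vanish when $a=0$. Also $\kappa=V_0(1,\tan\theta)$.

We claim that each $V_i$ is non-decreasing in $a$ and non-increasing in $b$. This holds for $V_n$. Suppose it holds for $V_i$. Raising $b$ cannot lower $\lambda_{k_i}(z,\phi)$. So it cannot raise the first coordinate of $\Psi_i(z,\phi)$ or lower the second. Hence $V_{i-1}$ is non-increasing in $b$. For $0<a\le a'$, homogeneity then gives

$$V_{i-1}(a,b)=\frac a{a'}V_{i-1}\Big(a',\frac{a'}ab\Big)\le V_{i-1}(a',b).$$

This proves the claim.

Let $v_i$ be the difference of the two feature maps after block $i$, with $v_0=x-y$. Let $w_i$ be the difference of the outputs of branch $i$. Then $v_i=T_i(S_iv_{i-1}+w_i)$, so

$$\|Hv_i\|\ge\big(\|Hv_{i-1}\|-\|Hw_i\|\big)_+,$$

$$\|(I-H)v_i\|\le\gamma_i\big(\|(I-H)v_{i-1}\|+\|(I-H)w_i\|\big).$$

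By Lemma 2 and the claim, there is an angle $\phi$ with

$$V_i(p(v_i))\ge V_i\big(\Psi_i(p(v_{i-1}),\phi)\big)\ge V_{i-1}(p(v_{i-1})).$$

The hypothesis says that $\|(I-H)v_0\|\le\tan\theta\,\|Hv_0\|$. Therefore

$$\|Hv_n\|\ge V_0(p(v_0))\ge\|Hv_0\|\,V_0(1,\tan\theta).\qquad∎$$

Part (b) follows from Theorem 2, which is proved in B.2.

**Proof of Theorem 1(c).** Put $\kappa_i=V_i(1,\tan\theta_i)$ whenever $\theta_i$ is defined. At step $i$, let $\alpha=\theta_{i-1}$ and consider the points

$$(a_\phi,b_\phi)=e_\alpha+L_i\lambda_{k_i}(e_\alpha,\phi)\,(-\cos\phi,\sin\phi).$$

Applying (5) at the angle $\pi/2-\psi$ gives

$$\min_\phi\,(a_\phi\sin\psi-b_\phi\cos\psi)=\sin(\psi-\alpha)-L_i\,m_{k_i}(\psi+\alpha-\tfrac\pi2). \tag{7}$$

At $\psi=\pi/2$, this reads $\min_\phi a_\phi=c_i\cos\alpha$. So $c_i\le0$ implies $\kappa_{i-1}=0$. It also shows that $\kappa=(c_1)_+$ when $n=1$.

Suppose $c_i>0$. Then every $a_\phi$ is positive, and the points have a largest argument $\psi^*<\pi/2$. The left side of (7) has the sign of $\psi-\psi^*$. Thus $\psi^*$ is the unique root of (3) in $[0,\pi/2]$. It exceeds $\alpha$, because (7) is negative at $\psi=\alpha$.

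By homogeneity,

$$\kappa_{i-1}=\min_\phi\ \frac{a_\phi}{\cos\alpha}\,V_i\Big(1,\frac{\gamma_ib_\phi}{a_\phi}\Big).$$

The first factor lies in $[c_i,1]$. The minimum of the second factor is $\kappa_i$, attained at the largest argument. Hence

$$c_i\kappa_i\le\kappa_{i-1}\le\kappa_i.$$

If the recursion stops, the upper bounds give $\kappa=0$. Otherwise $\kappa_n=1$, and the lower bounds give $\kappa\ge c_1\cdots c_n$. ∎

**Proof of Corollary 1.** The frequency grid is tiled by $D^2$ translates of the low band. So a dominant $v$ satisfies $\|Hv\|\ge\|v\|/D$. Theorem 1 with $\cos\theta=1/D$ gives $c_1=1-L(D+1)/2$.

For optimality, it suffices to treat $L\le2/(D+1)$, since the class of blocks grows with $L$. Take $g=-L\operatorname{ReLU}$ and $y=0$. Give $x$ one channel for each subset $E\subset\mathbb Z_D^2$ of size $D(D+1)/2$. This channel repeats the tile equal to $1$ on $E$ and $-1$ elsewhere.

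Each channel has energy $1$ and mean $1/D$, so frequency zero carries a fraction $1/D^2$ of the energy. By symmetry, $\sum_Ex_E(t)x_E(t')$ is the same for all distinct $t,t'$ in the tile. The other $D^2-1$ frequencies of the tile therefore carry equal energy, again a fraction $1/D^2$ each. Every translate of the low band contains exactly one frequency of the tile, so $x$ is dominant.

On these periodic images, $H$ takes the mean. Each channel of $f(x)$ has mean $1/D-L(D+1)/(2D)$, which gives equality. ∎

**Proof of Corollary 2.** (a) Since $m_k\le1$, we have $c_i>0$ whenever $\theta_{i-1}+\arcsin L_i<\pi/2$, and then $\theta_i\le\theta_{i-1}+\arcsin L_i$. For $k_i=\infty$, the condition is also necessary and the inequality is an equality.

For (b) and (c), let $B(\alpha)=2/(1+\tan\alpha)$, with $B(\pi/2)=0$. For $\alpha<\psi\le\pi/2$, put $\delta=\psi-\alpha$ and $s=\sin(\psi+\alpha)$. Then

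$$\Delta:=B(\alpha)-B(\psi)=\frac{2\sin\delta}{\cos\delta+s}.$$

(b) At a completed step, take $(\alpha,\psi)=(\theta_{i-1},\theta_i)$. Equations (3) and (6) give $2\sin\delta\ge L_i(1+s)$, so $\Delta\ge L_i$. If all steps are completed, then $\sum_iL_i\le B(\theta)-B(\theta_n)<B(\theta)$.

(c) Now $2\sin\delta=L_i(1+s)$ at a completed step. At a stopping step, take $(\alpha,\psi)=(\theta_{i-1},\pi/2)$. The condition $c_i\le0$ then reads $2\sin\delta\le L_i(1+s)$. In both cases $\delta\le\arcsin L_i$, and

$$\frac1\Delta=\frac{1+s}{2\sin\delta}-\frac12\tan\frac\delta2\ \ge\ \frac1{L_i}-\frac{1-\sqrt{1-L_i^2}}{2L_i}=\frac{1+\sqrt{1-L_i^2}}{2L_i}.$$

If the recursion stopped, the increments $\Delta$ would sum to $B(\theta)$, contradicting the hypothesis. ∎

**Proof of Corollary 3.** Let $\theta_*=\pi/4-\frac12\arcsin L$. Then $\cos^2\theta_*=(1+L)/2$ and $\tan^2\theta_*=(1-L)/(1+L)$.

Suppose that $\gamma\le\tan^2\theta_*$ and $\theta_{i-1}\le\theta_*$. Then $c_i\ge1-L/\cos\theta_*$, which is positive because $2L^2<1+L$. The root of (3) satisfies $\psi\le\theta_*+\arcsin L=\pi/2-\theta_*$. Hence $\tan\theta_i\le\gamma\cot\theta_*\le\tan\theta_*$. The first claim follows by induction.

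Now suppose that $\gamma>(1-L)/(1+L)$ and that the recursion never stops. By (6), $m_k(s)\ge\cos s$. So (3) gives $\sin(\psi-\theta_{i-1})\ge L\sin(\psi+\theta_{i-1})$, and hence

$$\tan\theta_i\ge\gamma\,\frac{1+L}{1-L}\,\tan\theta_{i-1}.$$

Since $\theta_1>0$, it follows that $\theta_i\to\pi/2$. But $c_i>0$ and $m_k\ge1/2$ force $\cos\theta_{i-1}>L/2$, a contradiction. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 2.** Write $Z=\operatorname{diag}(-1,1)$ and $\Gamma_i=\operatorname{diag}(1,\gamma_i)$.

*Step 1: a product of $2\times2$ matrices.* Take minimising angles in (2). Replace each infinite $k_i$ by a large finite value, and each $L_i$ by a slightly smaller $L_i'$. By continuity, the first coordinate of $z_n$ stays below $\kappa+\varepsilon$.

If the expression inside the positive part is ever negative, consider the first such step. Lower its $L_i'$ until the expression is zero, and set all later $L_j'$ to zero. The first coordinate of $z_n$ is then zero. In either case, positive parts are no longer needed.

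The equally spaced angles $\phi_{ij}=\arg z_{i-1}+j(\phi_i-\arg z_{i-1})/k_i$ now give

$$z_i=\Gamma_i\big(I+L_i'\,Z\,P_{\phi_{ik_i}}\cdots P_{\phi_{i1}}\big)z_{i-1}. \tag{8}$$

Call $\phi$ *admissible* if $M\cos^2\phi\in\{1,\dots,M-1\}$. Recursion (8) is continuous in the angles. So, for large $M$, we can make every $\phi_{ij}$ admissible while the first coordinate of $z_n$ keeps absolute value below $\kappa+\varepsilon$.

*Step 2: embedding the plane in feature space.* Let $\omega(t)=\cos(2\pi u(t_1+t_2)/N)$. For any function $h$ of $t_1-t_2\in\mathbb Z_N$, we claim that

$$H(\omega h)=\omega\cdot\operatorname{mean}(h),\qquad\|\omega h\|=\|\omega\|\,\|h\|. \tag{9}$$

The frequencies of $\omega h$ have the form $\pm(u,u)+(j,-j)$, so their coordinate sums are $\pm2u$ modulo $N$. A low frequency has coordinate sum in $[-2u,2u]$. As $4u<N$, only the terms with $j=0$ are in the low band. This gives the first identity. For $u>0$, the two lines of frequencies are disjoint, and Parseval's identity gives the second. For $u=0$, it is trivial.

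Divide the values of $t_1-t_2$ into $M$ classes of equal size, and let $\ell(t)\in\{1,\dots,M\}$ be the class of pixel $t$. Use $M!$ *main channels*, indexed by the permutations $\rho$ of $\{1,\dots,M\}$. For admissible $\phi$, define

$$\mu^\phi_\rho(t)=\mathbf 1\big[\rho(\ell(t))\le M\cos^2\phi\big],\qquad\chi^\phi=\frac{\mu^\phi-\cos^2\phi}{\cos\phi\sin\phi},\qquad J_\phi(a,b)=\omega\,(a+b\chi^\phi).$$

Each channel of $\chi^\phi$ has mean zero and energy one. By (9), $J_\phi$ is a fixed multiple of an isometry, and

$$HJ_\phi(a,b)=J_\phi(a,0),\qquad T_iJ_\phi=J_\phi\Gamma_i. \tag{10}$$

We have $\chi^\phi=\tan\phi$ wherever $\mu^\phi=1$. Also $\mu^\phi=\cos\phi\,(\cos\phi+\chi^\phi\sin\phi)$. So pointwise multiplication by the mask satisfies

$$\mu^\phi\cdot J_\phi z=J_\phi P_\phi z. \tag{11}$$

At a pixel of class $\ell$, the channels of $\chi^\phi$ form a vector $\chi^\phi(\ell)\in\mathbb R^{M!}$. These $M$ vectors have squared length $M!$, sum to zero, and are orthogonal to the all-ones vector $\mathbf 1$. By symmetry, their pairwise inner products all equal $-M!/(M-1)$.

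The Gram matrix of $\pm\mathbf 1,\chi^\phi(1),\dots,\chi^\phi(M)$ is therefore independent of $\phi$ and of the sign. So for any admissible $\phi,\phi'$, there are orthogonal channel matrices $U,U'$ with

$$UJ_\phi=J_{\phi'},\qquad U'J_\phi=J_{\phi'}Z. \tag{12}$$

Fix an admissible $\phi_*$. On the main channels, take $y=0$ and $x=J_{\phi_*}z_0$. In branch $i$, for $j=1,\dots,k_i$, use a matrix $U$ to pass to $J_{\phi_{ij}}$ and then multiply by $\mu^{\phi_{ij}}$. End the branch with $L_i'U'$, returning to $J_{\phi_*}$. By (8) and (10)–(12), the difference after block $i$ is $J_{\phi_*}z_i$. This gives the required ratio.

*Step 3: producing the masks with ReLUs.* For each pair $(i,j)$, add two groups of $M!$ *control channels*, on which $x$ and $y$ agree. The last convolution of each branch ignores the control channels and outputs zero on them.

The controls therefore reach block $i$ transformed only by $T_{i-1}\cdots T_1$, which is invertible. Choose their initial values so that the two groups for $(i,j)$ reach block $i$ as

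$$R_{ij}\,\mu^{\phi_{ij}}\qquad\text{and}\qquad R_{ij}\,(1-\mu^{\phi_{ij}}),$$

where $R_{ij}>0$. These values are non-negative, so the ReLUs of branch $i$ leave them unchanged.

The convolution before the $j$th ReLU of branch $i$ acts as $U$ on the main channels and as the identity on the controls. It also adds $\eta$ times the difference of these two groups to the main channels. The added term is $\eta R_{ij}(2\mu^{\phi_{ij}}-1)$, and the convolution has norm at most $1+2\eta$. Fix $\eta>0$ with $L_i'(1+2\eta)^{k_i}\le L_i$ for all $i$. The blocks then have the required types.

The main-channel values entering this convolution depend only on the amplitudes $R$ of earlier ReLUs. Choose the $R_{ij}$ in order, each so large that the added term determines the sign of every main-channel pre-activation, for both inputs. The ReLU then multiplies the difference by $\mu^{\phi_{ij}}$, as Step 2 requires. The difference on the control channels is always zero. ∎

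### B.3 Proofs for Section 4

We view feature maps as matrices with one row per channel. The first step extends (4) from vectors to matrices.

**Lemma 3.** *Let $A\ne0$ and $W$ be real matrices of the same size, with $C'$ rows. Let $U$ be Haar distributed on $O(C')$. For $0<q\le C'-2$,*

$$\mathbb E\|A+UW\|_F^{-q}\le\|A\|_F^{-q}.$$

**Proof.** Assume that $\|A\|_F=1$ and $r=\|W\|_F>0$. Let $rs_j$ be the singular values of $WA^\top$. Their sum is at most $\|W\|_F\|A\|_F$, so $\sum_js_j\le1$.

By Haar invariance, $\langle A,UW\rangle=\operatorname{tr}(UWA^\top)$ has the law of $r\sum_js_jU_{jj}$. The function $h(t)=(1+r^2+2rt)^{-q/2}$ is convex on $[-1,1]$, with the value $+\infty$ allowed. Hence

$$\mathbb E\|A+UW\|_F^{-q}=\mathbb E\,h\Big(\sum_js_jU_{jj}\Big)\le\Big(1-\sum_js_j\Big)h(0)+\sum_js_j\,\mathbb Eh(U_{jj}).$$

All $U_{jj}$ have the same centred law, and $h(0)\le\mathbb Eh(U_{11})$ by Jensen's inequality. The right side is therefore at most $\mathbb Eh(U_{11})=\mathbb E|e+r\zeta|^{-q}$. Now apply (4). ∎

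**Proof of Theorem 3.** Define $v_i,w_i$ as in B.1, and let $a_i=\|Hv_i\|$. Then

$$a_i\ge\|S_iHv_{i-1}+Hw_i\|,\qquad\|S_iHv_{i-1}\|\ge a_{i-1}. \tag{13}$$

Condition on the first $i-1$ branches. This fixes $S_iHv_{i-1}$. Channel rotations commute with $H$, so $Hw_i$ has the same law as $UHw_i$ for an independent Haar matrix $U$.

By Lemma 3, $Y_i=(a_0/a_i)^{C-2}$ is a non-negative supermartingale. In particular, each $a_i$ is almost surely positive. Ville's inequality gives the bound.

For optimality, use $C$ channels, constant images and $S_i=T_i=I$. Let $g_i(x)=\eta U_ix$, with independent Haar matrices $U_i$ and $0<\eta<1$. This is a ReLU branch, because $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$.

The ratios $a_i/a_{i-1}$ are independent copies of $|e+\eta\zeta|$. By the equality case of (4), $Y_i$ is a martingale. Its factors are non-constant, so Jensen's inequality and the law of large numbers give $Y_i\to0$ almost surely.

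Stop at the first $i$ with $a_i\le ca_0$. The stopped martingale is bounded by $(c(1-\eta))^{2-C}$. By bounded convergence, the probability of stopping is at least $(c(1-\eta))^{C-2}$. Now let $\eta\to0$. Finite depths approach the same bound by monotone convergence. ∎

**Proof of Theorem 4.** Give the free kernels independent standard Gaussian entries. This law has the same null sets as Lebesgue measure. Fix $q$ with $2d<q<C$.

*Step 1: a negative moment.* Let $G$ be standard Gaussian in $\mathbb R^{C'}$, where $C'\ge C$, and let $e$ be a unit vector. On the ball $|x|\le1/2$, the density of $e+\sigma G$ is at most $(2\pi\sigma^2)^{-C'/2}\exp(-1/(8\sigma^2))$. This is bounded uniformly in $\sigma>0$. Since $|x|^{-q}$ is integrable on that ball and bounded outside it,

$$\sup_{\sigma\ge0}\ \mathbb E|e+\sigma G|^{-q}<\infty.$$

Given the earlier blocks, the rows of $Hw_i$ are i.i.d. centred Gaussian vectors. So each column has the law of $\sigma G$ for some $\sigma\ge0$. Apply the last display at a column where $S_iHv_{i-1}$ has the largest norm. Using (13) and iterating, we obtain

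$$\mathbb E\,a_n^{-q}\le K\,a_0^{-q}\qquad\text{whenever }a_0>0, \tag{14}$$

where $K$ does not depend on $x$ or $y$.

*Step 2: no exact collapse.* Fix $\eta,\Lambda>0$. The set of pairs in $X\times X$ with $a_0\ge\eta$ contains an $\varepsilon$-net of itself with $O(\varepsilon^{-2d})$ points.

Suppose that $\operatorname{Lip}(F_n)\le\Lambda$ and that some pair in this set has $a_n=0$. Then some pair in the net has $a_n\le2\Lambda\varepsilon$. By (14), Markov's inequality and a union bound, this has probability $O(\varepsilon^{q-2d})$, which tends to zero with $\varepsilon$.

Take a countable union over $\eta$ and $\Lambda$. Almost surely, for all $x,y\in X$, the equality $HF_n(x)=HF_n(y)$ implies $Hx=Hy$.

*Step 3: a uniform constant.* We use the piecewise-linear comparison argument of [13]. The functions

$$\alpha(x,y)=\|H(x-y)\|_1,\qquad\beta(x,y)=\|H(F_n(x)-F_n(y))\|_1$$

are continuous and piecewise affine. Write $X\times X$ as a finite union of compact polytopes on which both are affine. By Step 2, $\beta>0$ at every vertex where $\alpha>0$.

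There are finitely many vertices, so $\beta\ge c'\alpha$ at all of them for some $c'>0$. The inequality extends to each polytope by taking convex combinations. Equivalence of norms gives the result.

*Step 4: the width is necessary.* Suppose that $C\le2d$. Identify constant images with $\mathbb R^C=E_1\oplus E_2$, where $E_1,E_2$ are coordinate subspaces of dimension at most $d$. Let

$$X=\{\mathbf 1+s:s\in E_1,\ \|s\|_\infty\le\tfrac12\}\ \cup\ \{-\mathbf 1+t:t\in E_2,\ \|t\|_\infty\le\tfrac12\}.$$

Take one block $f(x)=x+W*\operatorname{ReLU}(x)$. On constant images, the kernel $W$ acts as a matrix $\overline W$. Points in the two parts of $X$ have the same image exactly when

$$(I+\overline W)(\mathbf 1+s)=-\mathbf 1+t.$$

At $\overline W=-2I$, this is a non-singular linear system in $(s,t)$ with solution zero. It therefore has a solution with $\|s\|_\infty,\|t\|_\infty<1/2$ for all nearby $\overline W$. So the conclusion fails on a non-empty open set of kernels. ∎

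## Appendix C. Related Work

The closest work is Smith et al. [12]. The low-frequency formulation, the domination hypothesis and the idea of filtering between blocks are theirs, and they build on Zhang's treatment of anti-aliasing [14]. The bi-Lipschitz estimates of [1, 7] concern the full norm and do not survive a low-pass projection. Freeman and Haider [5] find lower Lipschitz bounds, optimal up to a constant factor, for a single injective ReLU layer.

The inequality $\|w\|^2\le\langle v,w\rangle$ in Lemma 1 is the firm non-expansiveness of the ReLU. Combettes and Pesquet [2] use this property to sharpen upper Lipschitz bounds. Reducing operator inequalities to plane geometry is in the spirit of scaled relative graphs [10]. The factor $\cos^k(s/k)$ is the classical one for a chain of equally spaced projections, and the positive half of Corollary 3 is an invariant-cone argument of the kind used in hyperbolic dynamics. Our contribution is the exact solution across residual blocks and its realisation by convolutional networks.

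Distance preservation by random non-residual layers is studied in [3, 8]. Hayou [6] studies diffusion limits of finite-width ResNets, and shows that the activations of a single input almost surely do not vanish. Theorem 3 adapts the classical potential-theoretic estimate for Brownian motion hitting a ball [4] to differences of feature maps, without taking a limit.

The covering argument in Theorem 4 follows the method of Sauer, Yorke and Casdagli [11]. Puthawala et al. [9] use generic projections to construct injective ReLU networks. The passage from separation to a Lipschitz bound for piecewise-linear maps is taken from Sverdlov et al. [13].
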